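\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[comma,round]{natbib}

\newcommand{\de}{\mathrm{d}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\1}{{\mathbf 1}}
\def\P{\mathbb P}
\def\E{\mathbb E}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Independent training and validation sets\\ for Gibbs point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Point process cross-validation uses a thinning to divide a pattern into a training set and a validation set. Under $p$-thinning the two sets are independent only for Poisson processes. We ask whether a \emph{dependent} thinning, tailored to the model, can make them independent. For repulsive pairwise interaction processes it cannot, at any activity and however weak the interaction, unless all pairs of locations in the window interact equally. In particular, a Strauss process on a connected domain can be split if and only if the diameter of the domain is at most the interaction radius. The proof reduces the problem to factorising a power series in two or three variables, and its main case rests on the irreducibility of a theta divisor of genus two. In contrast, every area-interaction process and every Geyer saturation process has a Poisson validation set which is independent of the training set, in every phase. For area-interaction processes we show that in any independent splitting exactly one of the two sets is Poisson.

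\medskip\noindent\textit{Keywords:} Area-interaction process, Bivariate innovation, Cross-validation, Dependent thinning, Indecomposable distribution, Strauss process, Theta function
\end{abstract}

\section{Introduction}

Classical hold-out validation works because the data used to judge a fit are independent of the data used to produce it. For point processes, \citet{CMB} define cross-validation (CV) through thinning: the validation set $Z$ is a thinning of the observed process $X$, the training set is $Y=X\setminus Z$, and prediction errors are measured by bivariate innovations. Their definition admits any thinning. They recommend independent thinning, because other choices give little control over the dependence between $Y$ and $Z$.

Independent thinning does not, however, produce independent sets. If each point is sent to $Z$ with probability $p\in(0,1)$, then $Y$ and $Z$ are independent only when $X$ is a Poisson process \citep{Fichtner,AF,Nehring}. For a Gibbs model the dependence enters the innovations through a weight which is in general intractable \citep{JC}. Dependent thinning can do better. In a Poisson cluster process we may send whole clusters to $Z$, after drawing the cluster memberships from their conditional distribution given $X$, and the two sets are then independent. This is infinite divisibility \citep{MKM}, used as in the data thinning of \citet{Neufeld}. It raises the following question.

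\begin{quote}
\emph{Which Gibbs processes admit a thinning, of any kind, whose training and validation sets are independent?}
\end{quote}

We answer it for the Gibbs models most used in spatial statistics. Repulsive pairwise interaction processes admit no such thinning, with one degenerate exception (Theorem~\ref{t:pair}). Processes with a saturating interaction, such as area-interaction and Geyer processes, always admit one (Theorem~\ref{t:sat}). For area-interaction processes, one of the two sets must then be Poisson (Theorem~\ref{t:area}). None of these results assumes stationarity, low activity or uniqueness of the Gibbs measure.

The closest earlier results are the characterisations of the Poisson process cited above, in which the thinning is prescribed. \citet{Rafler} characterises finite point processes by a general thinning kernel together with its reverse kernel. \citet{vL} studies the interactions in a superposition of two independent Markov processes, whereas our two parts are arbitrary. \citet{MS} thin a Markov process into a Poisson process, but do not require independence from the remainder. We are not aware of an earlier treatment of the question above.

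Several of our tools are classical. Studying the factors of a distribution through the zeros of an entire function goes back to the theorems of Cram\'er and Raikov \citep{LO}. The link between discrete Gaussian distributions and theta functions is developed by \citet{AA}. The positivity argument for Theorem~\ref{t:sat} ends with Dobrushin's induction for polymer models \citep[see][]{SS}.

Section~\ref{s:prelim} introduces the models and the notion of an independent splitting. Section~\ref{s:site} presents our main tool, the site series. Section~\ref{s:main} states the theorems, Section~\ref{s:appl} applies them to specific models and Section~\ref{s:disc} discusses their scope. The proofs are collected in Appendix~\ref{s:proofs}.

\section{Point process preliminaries}\label{s:prelim}

\subsection{General notation}

Throughout, $X$ is a simple point process on an open set $S\subseteq\R^d$, $d\geq1$, and the window $W\subseteq S$ is non-empty, open and connected. Both may equal $\R^d$. We write $X(A)=\#(X\cap A)$, $|A|$ for Lebesgue measure, $b(u,r)$ for a closed ball and $W-W=\{u-v:u,v\in W\}$. For $n\in\N_0^k$ we put $|n|=\sum_in_i$, $n!=\prod_in_i!$ and $s^n=\prod_is_i^{n_i}$. The unit vectors are $e_i$, and $0^0=1$.

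The product densities of $X$ are denoted by $\rho_X^{(n)}$, with $\rho_X=\rho_X^{(1)}$. The process has Papangelou conditional intensity $\lambda$ if the Georgii--Nguyen--Zessin (GNZ) formula
\[
\E\sum_{x\in X}h(x;X\setminus\{x\})=\int_S\E[h(u;X)\lambda(u;X)]\,\de u
\]
holds for all measurable $h\geq0$. We also use its iterated version for $n$-tuples, and the equivalent description of $X$ by conditional densities on bounded sets \citep[see][]{Dereudre}. If $\lambda\leq C$, then $\rho_X^{(n)}\leq C^n$ for all $n$, and such product densities determine the distribution.

\subsection{Gibbs models}

In each model the activity $\beta:S\to(0,\infty)$ is continuous and bounded by a constant $\bar\beta$, and $X$ is any solution of the GNZ formula.

\subsubsection{Pairwise interaction processes}

A \emph{repulsive pairwise interaction process} has
\[
\lambda(u;\x)=\beta(u)\prod_{x\in\x}\varphi(u-x),
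\]
where $\varphi:\R^d\to[0,1]$ is even and measurable, $1-\varphi$ is integrable, and the limit $\alpha=\lim_{u\to0}\varphi(u)$ exists. The range may be infinite. For a Strauss process, $\varphi=\gamma\in(0,1)$ on $b(0,R)$ and $\varphi=1$ elsewhere. The choice $\gamma=0$ gives a hard-core process.

\subsubsection{Area-interaction and saturation processes}

An \emph{area-interaction process} \citep{BvL} with radius $r>0$ and parameter $\theta\neq0$ has
\[
\lambda(u;\x)=\beta(u)\exp\Big\{-\theta\,\Big|b(u,r)\setminus\bigcup_{x\in\x}b(x,r)\Big|\Big\}.
\]
A \emph{Geyer saturation process} \citep{Geyer} has the conditional intensity associated with the weights
\[
\prod_{x\in\x}\beta(x)\gamma^{\min\{\sigma,t(x,\x)\}},\qquad\gamma>0,\quad\sigma\in\N,
\]
where $t(x,\x)$ is the number of other points of $\x$ in $b(x,r)$.

\subsection{Thinning and cross-validation}

A \emph{thinning} of $X\cap W$ is any point process $Z\subseteq X\cap W$ on a possibly extended probability space. It may depend on all of $X$, on the true model and on auxiliary randomness.

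\begin{definition}
An \emph{independent splitting} of $X$ on $W$ is a pair $(Y,Z)$, where $Z$ is a thinning of $X\cap W$ and $Y=(X\cap W)\setminus Z$, such that $Y$ and $Z$ are independent and neither is almost surely empty.
\end{definition}

Such a splitting exists precisely when $X\cap W$ is distributed as a superposition of two independent non-trivial processes $Y'$ and $Z'$. Indeed, we may then draw $Z$ from the conditional distribution of $Z'$ given the superposition.

The $n$th-order bivariate innovation of \citet{CMB}, with predictor $\xi$ and test function $h$, is
\[
\mathcal I_\xi^h(A;Z,Y)=\sum_{x\in Z^n_{\neq}\cap A}h(x;Y)-\int_Ah(u;Y)\xi(u;Y)\,\de u,\qquad A\subseteq W^n,
\]
where $Z^n_{\neq}$ is the set of $n$-tuples of distinct points of $Z$. When $\lambda$ is bounded, $Y$ and $Z$ are independent if and only if the non-random predictors $\xi=\rho_Z^{(n)}$ give expectation zero for all $n$ and all bounded $A$ and $h$. To see sufficiency, take $h=\1\{Y\in E\}$: conditioning on $\{Y\in E\}$ then leaves the product densities of $Z$, and hence its distribution, unchanged. Thus independent splittings are the CV schemes in which no predictor needs to depend on the training set.

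\section{Site series}\label{s:site}

A general thinning has no regularity to work with. We therefore keep only the point counts in small balls around a few locations.

\begin{definition}
Let $u_1,\ldots,u_k\in W$ be distinct \emph{sites} and let $v_\epsilon=|b(0,\epsilon)|$. The \emph{site series} of $X$ is $F(s)=\sum_{n\in\N_0^k}f(n)s^n$, where
\[
f(n)=\lim_{\epsilon\to0}v_\epsilon^{-|n|}\,\P\big(X(b(u_i,\epsilon))=n_i,\ i=1,\ldots,k\big),
\]
provided that these limits exist. We call $F$ \emph{prime} if, whenever $F=GH$ for power series with non-negative coefficients and constant term $1$, either $G=1$ or $H=1$.
\end{definition}

\begin{lemma}\label{l:factor}
Let $\lambda$ be bounded, let the site series $F$ exist, and let $(Y,Z)$ be an independent splitting on $W$. Every sequence $\epsilon\to0$ has a subsequence along which the site series $F_Y$ and $F_Z$ exist, and
\[
F=F_YF_Z,\qquad F_Y(0)=F_Z(0)=1.
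\]
Along this subsequence, setting $s_i=0$ gives the series of the remaining sites. If $(u_1,\ldots,u_k)$ is a Lebesgue point of $\rho_Z^{(k)}$, then the coefficient of $s_1\cdots s_k$ in $F_Z$ is $\rho_Z^{(k)}(u_1,\ldots,u_k)$.
\end{lemma}

For a pairwise interaction process, call the sites \emph{admissible} if all differences $u_i-u_j$, $i\neq j$, are Lebesgue points of $\varphi$, and write $\varphi_{ij}=\varphi(u_i-u_j)$. The rest of the process affects the series only through a slowly varying factor $M$.

\begin{lemma}\label{l:series}
For a repulsive pairwise interaction process and admissible sites,
\begin{equation}\label{e:series}
f(n)=\frac{M(n)}{n!}\prod_i\beta(u_i)^{n_i}\alpha^{n_i(n_i-1)/2}\prod_{i<j}\varphi_{ij}^{n_in_j},
\end{equation}
where $M(n)=\E\prod_{x\in X}\prod_i\varphi(u_i-x)^{n_i}$. The numbers $r_j=\exp\{-\bar\beta\int\varphi^j(1-\varphi)\}$ are positive and increase to $1$, and
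\begin{equation}\label{e:M}
r_{n_i}M(n)\leq M(n+e_i)\leq M(n).
\end{equation}
\end{lemma}

A single site will not suffice, since $\sum_n\alpha^{n(n-1)/2}s^n/n!$ has infinitely many linear factors with positive coefficients when $0<\alpha<1$. Two or three sites do suffice.

\begin{lemma}\label{l:prime}
Let $\alpha>0$. The series \eqref{e:series} is prime in each of the following cases:
\begin{enumerate}[(i)]
\item $k=2$ and $\alpha<\varphi_{12}<1$;
\item $k=2$ and $\varphi_{12}<\alpha$;
\item $k=3$, $\varphi_{12}=\varphi_{23}=\alpha<1$ and $\varphi_{13}=1$.
\end{enumerate}
\end{lemma}

The proof tilts the counts exponentially towards large values, which preserves independence. In cases (ii) and (iii) the tilted counts can be balanced between two mutually exclusive states, and only one summand can make the choice between them. In case (i) they approach a discrete Gaussian distribution, to which the next lemma applies.

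\begin{lemma}\label{l:theta}
Let $A=\left(\begin{smallmatrix}a&c\\c&a\end{smallmatrix}\right)$ with $0<c<a$, and let $t\in\R^2$. The distribution on $\Z^2$ with weights proportional to $\exp\{-(n-t)^\top A(n-t)/2\}$ is not a convolution of two distributions on $\Z^2$, unless one of them is a point mass.
\end{lemma}

\section{Independent splittings of Gibbs processes}\label{s:main}

\subsection{Pairwise interactions}

\begin{thm}\label{t:pair}
Let $X$ be a repulsive pairwise interaction process on $S$, and assume that $\alpha<1$ or $W=\R^d$. If $X$ has an independent splitting on $W$, then $\varphi$ is almost everywhere equal to a positive constant on $W-W$. When $W=S$ the converse also holds.

In particular, a repulsive pairwise interaction process on $\R^d$ has an independent splitting on $\R^d$ if and only if it is a Poisson process.
\end{thm}

The case $\alpha=0$ is elementary, and follows from a second-order observation.

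\begin{lemma}\label{l:diag}
Let $X$ be a point process for which $\rho_X$ is locally bounded away from zero on $W$, and $\rho_X^{(2)}(v,v')\to0$ as $v,v'\to u$, $v\neq v'$, for every $u\in W$. Then $X$ has no independent splitting on $W$.
\end{lemma}

In a bounded window, independence cannot even be approached.

\begin{cor}\label{c:gap}
Let $W$ be bounded and let $X$ be a repulsive pairwise interaction process with $\alpha<1$, for which $\varphi$ is not almost everywhere a positive constant on $W-W$. For every $\eta>0$ there is a $\delta>0$ such that every thinning of $X\cap W$ with $\E\#Y\geq\eta$ and $\E\#Z\geq\eta$ satisfies
\[
d_{\mathrm{TV}}(P_{(Y,Z)},P_Y\otimes P_Z)\geq\delta.
\]
\end{cor}

\subsection{Saturating interactions}

The models which can be split have a local energy that can be evaluated after finding boundedly many points, however crowded the pattern is.

\begin{definition}\label{d:sat}
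Let $\x$ be finite. A function $g(\y)$ of the subsets $\y\subseteq\x$ has \emph{cost at most $m$} if it can be evaluated by adaptively asking questions ``is $x\in\y$?'' in such a way that, for every $\y$, at most $m$ answers are positive.

A conditional intensity is \emph{saturating}, with constants $R,L,m$, if
\[
\lambda(u;\x)=\beta(u)\exp\Big\{-\sum_{z\in\Z^d}\big(\Phi_z(\x\cup\{u\})-\Phi_z(\x)\big)\Big\},
\]
where each $\Phi_z$ is measurable and has two properties. It depends only on the points in $b(z,R)$. Its restriction to the subsets of any finite pattern is a convex combination of functions with cost at most $m$ and absolute value at most $L$.
\end{definition}

\begin{thm}\label{t:sat}
There is an $\varepsilon=\varepsilon(d,R,L,m)>0$ with the following property. Every point process $X$ on $S$ with a saturating conditional intensity has a thinning $Z$ which is a Poisson process with intensity $\varepsilon\beta$ and is independent of $Y=X\setminus Z$. The pair $(Y,Z)$ is an independent splitting.
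\end{thm}

Area-interaction processes are saturating; see Section~\ref{s:applsat}. For them, the Poisson form of one part cannot be avoided.

\begin{thm}\label{t:area}
In every independent splitting of an area-interaction process on $W$, exactly one of the two parts is a Poisson process. Its intensity is at most $\beta/2$ almost everywhere.
\end{thm}

\section{Applications}\label{s:appl}

\subsection{Strauss, hard-core and determinantal processes}

By Theorem~\ref{t:pair}, a Strauss process on a connected domain $S$ has an independent splitting on $S$ if and only if $\operatorname{diam}S\leq R$. The threshold involves neither $\beta$ nor $\gamma$. The Strauss process is handled by case (iii) of Lemma~\ref{l:prime}. Case (i) is needed for the Gaussian core model, $\varphi(u)=\exp\{-\theta e^{-\|u\|^2}\}$ with $\theta>0$, which has no independent splitting on any window.

Lemma~\ref{l:diag} covers hard-core processes. It also covers determinantal processes whose kernel $K$ is continuous, Hermitian and positive on the diagonal, since then $\rho_X^{(2)}(v,v')=K(v,v)K(v',v')-|K(v,v')|^2$.

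\subsection{Area-interaction and Geyer processes}\label{s:applsat}

Let $C_z=z+[0,1)^d$. An area-interaction process has
\[
\Phi_z(\y)=\theta\int_{C_z}\1\{\y\cap b(v,r)\neq\emptyset\}\,\de v.
\]
Each indicator has cost at most $1$: ask about the points in $b(v,r)$ until one is found. On the subsets of a finite pattern only finitely many different indicators occur. Hence Theorem~\ref{t:sat} applies for both signs of $\theta$, including the parameter values at which there is a phase transition.

For a Geyer process, replace $\beta$ by $\beta\gamma^\sigma$ and take
\[
\Phi_z(\y)=\log\gamma\sum_{x\in\y\cap C_z}(\sigma-t(x,\y))_+.
\]
Divide $C_z$ into $J$ cubes of diameter at most $r$. In each cube, ask about the points until $\sigma+1$ have been found or none remain. In the first case the cube contributes nothing. In the second, search for up to $\sigma$ neighbours of each of its at most $\sigma$ points. Thus Definition~\ref{d:sat} holds with $m=J(\sigma^2+\sigma+1)$ and $L=J\sigma^2|\log\gamma|$. A Geyer process on $\R^d$ can therefore be split for every finite $\sigma$, although the Strauss process, which corresponds to $\sigma=\infty$, cannot.

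\section{Discussion}\label{s:disc}

For pairwise interaction models, the dependence between training and validation sets is not an artefact of $p$-thinning. It is present in every CV scheme, even one that uses the true parameters. This supports the choice of \citet{CMB} to account for the dependence in the predictor. For area-interaction models independence is attainable, but the interaction then lies entirely in one of the two sets. In particular, there are no independent and identically distributed folds.

Theorem~\ref{t:sat} is an existence result. Its thinning depends on the model, and the proof gives a small $\varepsilon$. We have not determined the largest possible Poisson part, nor whether Theorem~\ref{t:area} extends to Geyer processes. We also leave open the case of log-Gaussian Cox processes, and that of pairwise interactions with $\alpha>0$ and an attractive part.

\appendix
\section{Proofs}\label{s:proofs}

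\subsection{Proof of Lemma~\ref{l:factor}}

Let $f^\epsilon$, $f_Y^\epsilon$ and $f_Z^\epsilon$ be the coefficients before the limit is taken. By independence, $f^\epsilon=f_Y^\epsilon*f_Z^\epsilon$. Both $f_Y^\epsilon(0)$ and $f_Z^\epsilon(0)$ are at least $f^\epsilon(0)$, so they tend to $1$. Hence $f_Y^\epsilon(n)\leq f^\epsilon(n)/f_Z^\epsilon(0)$ is bounded for each $n$, and likewise for $Z$. A diagonal argument gives the subsequence. The convolution identity passes to the limit because its sums are finite.

Let $\lambda\leq C$ and $B=\bigcup_ib(u_i,\epsilon)$. The $j$th factorial moment of $X(B)$ is at most $(Ckv_\epsilon)^j$. Dropping the requirement that one ball be empty therefore changes the probability of the count vector $n$ by $O(v_\epsilon^{|n|+1})$. Similarly, $\E\prod_iZ(b(u_i,\epsilon))$ differs by $O(v_\epsilon^{k+1})$ from the probability that all $k$ counts equal $1$. These two estimates give the remaining statements. \qed

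\subsection{Proof of Lemma~\ref{l:series}}

By the iterated GNZ formula, $n!f^\epsilon(n)$ is the average over $x\in\prod_ib(u_i,\epsilon)^{n_i}$ of
\[
\prod_j\beta(x_j)\prod_{j<j'}\varphi(x_j-x_{j'})\;\E\Big[\1\{X(B)=0\}\prod_j\prod_{y\in X}\varphi(x_j-y)\Big].
\]
All factors are bounded. Under the average, $\varphi(x_j-x_{j'})$ tends in measure to $\alpha$ for two points in the same ball. For points in the balls $i\neq i'$ it tends to $\varphi_{ii'}$, by admissibility. Further, $\P(X(B)=0)\to1$, and for $x_j\in b(u_i,\epsilon)$,
\[
\E\Big|\prod_{y\in X}\varphi(x_j-y)-\prod_{y\in X}\varphi(u_i-y)\Big|
\leq\bar\beta\int|\varphi(x_j-y)-\varphi(u_i-y)|\,\de y.
\]
This tends to $0$ uniformly in $x_j$, since $1-\varphi\in L^1$. Hence \eqref{e:series} holds.

Next, for any process with $\lambda\leq C$ and functions $\psi,g$ with values in $[0,1]$, $g$ integrable, we have
\begin{equation}\label{e:void}
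\E\prod_{y\in X}\psi(y)(1-g(y))\geq e^{-C\int\psi g}\;\E\prod_{y\in X}\psi(y).
\end{equation}
Indeed, let $J(t)=\E\prod_{y\in X}\psi(y)(1-tg(y))$ for $t\in[0,1]$. Since $\E\sum_{y\in X}g(y)<\infty$, we may differentiate, and the GNZ formula gives $J'(t)\geq-CJ(t)\int\psi g$.

The lower bound in \eqref{e:M} is \eqref{e:void} with $\psi=\prod_j\varphi(u_j-\cdot)^{n_j}$ and $g=1-\varphi(u_i-\cdot)$. The upper bound holds because $\varphi\leq1$, and $r_j\uparrow1$ by dominated convergence. \qed

\subsection{Proof of Lemma~\ref{l:theta}}

Let $\tau=\mathrm iA/(2\pi)$ and $\Lambda=\Z^2+\tau\Z^2$, and consider the Riemann theta function
\[
\vartheta(z)=\sum_{n\in\Z^2}\exp\{-n^\top An/2+2\pi\mathrm i\,n^\top z\},\qquad z\in\CC^2.
\]
Its divisor defines a principal polarisation of $\CC^2/\Lambda$, whose Hermitian form has matrix $2\pi A^{-1}$. We use the following classical facts \citep[Chapter 11, in particular Corollary 11.8.2]{BL}. A principally polarised abelian surface is either a polarised product of two elliptic curves or the Jacobian of a smooth curve $\Gamma$ of genus two. In the first case, the theta divisor is the union of a translate of each factor. In the second, it is an embedded copy of $\Gamma$ with multiplicity one, and $H_1(\Gamma,\Z)\to\Lambda$ is an isomorphism.

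\emph{The surface is not a product.} Suppose that it is. Then $\Lambda=\Lambda_1\oplus\Lambda_2$, where $\Lambda_j=\Lambda\cap\ell_j$ for two orthogonal complex lines $\ell_1,\ell_2$, and the zero set of $\vartheta$ is a union of translates of these lines. Since $\vartheta(\bar z)=\overline{\vartheta(z)}$, complex conjugation permutes $\ell_1$ and $\ell_2$. It fixes $\Z^2$ and negates $\tau\Z^2$, so it acts trivially on $\Lambda/2\Lambda$ and cannot exchange $\Lambda_1$ and $\Lambda_2$. It therefore preserves both lines, and
\[
\Z^2=\Lambda\cap\R^2=(\Lambda_1\cap\R^2)\oplus(\Lambda_2\cap\R^2),
\]
where each summand lies in a real line. Thus $\Z^2$ has a basis which is orthogonal for $A^{-1}$, and the dual basis is orthogonal for $A$.

It follows that, among the minima of $n^\top An$ over the three non-zero classes of $\Z^2/2\Z^2$, one is the sum of the other two. However,
\[
n^\top An=c(n_1+n_2)^2+(a-c)(n_1^2+n_2^2),
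\]
so these minima are $a$, $a$ and $2(a-c)$. This contradicts $0<c<a$.

\emph{Conclusion.} The surface is a Jacobian. As $\pi_1(\Gamma)\to\Lambda$ is onto, the preimage of $\Gamma$ in $\CC^2$ is connected. This preimage is the zero set of $\vartheta$, and $\nabla\vartheta\neq0$ on it.

Let $N=U+V$ have the given distribution, with $U,V$ independent and $\Z^2$-valued. We have $\E e^{y^\top N}\leq C\exp\{C\|y\|^2\}$ for $y\in\R^2$. Restricting to an atom of one summand gives a bound of the same form for the other. Hence $\E e^{2\pi\mathrm iz^\top U}$ and $\E e^{2\pi\mathrm iz^\top V}$ are entire functions of order at most two, and their product is a multiple of a translate of $\vartheta$. Their zero sets are closed and cover a connected set. They are disjoint because $\nabla\vartheta\neq0$. So one of the functions, say that of $V$, has no zeros. By Hadamard's theorem, the characteristic function of each coordinate of $V$ is the exponential of a polynomial of degree at most two. Periodicity forces the degree to be at most one, so $V$ is constant. \qed

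\subsection{Proof of Lemma~\ref{l:prime}}

After rescaling the variables we may assume that
\[
f(n)=\frac{M(n)}{n!}e^{-n^\top An/2},\qquad A_{ii}=a=-\log\alpha,\quad A_{ij}=-\log\varphi_{ij},
\]
with $0\cdot\infty=0$. Let $F=GH$ as in the definition of a prime series. All three series are entire. For $s\in(0,\infty)^k$, let $U$ and $V$ be independent under $\P_s$, with probability generating functions $G(sw)/G(s)$ and $H(sw)/H(s)$, where $sw$ is the coordinatewise product. Then $N=U+V$ satisfies $\P_s(N=n)=f(n)s^n/F(s)$.

\subsubsection*{Case (i)}

Here $0<c<a$, where $c=A_{12}$. For $\mu\in[1,\infty)^2$ we use the tilt
\begin{equation}\label{e:tilt}
\log s_i=(A\mu)_i+\log\mu_i,
\end{equation}
and write $\P_\mu$ for $\P_s$. Let $m=\lfloor\mu\rfloor$ and $t=\mu-m$. Then $\P_\mu(N=m+j)$ is proportional to
\begin{equation}\label{e:local}
Q_\mu(j)e^{-(j-t)^\top A(j-t)/2},\qquad
Q_\mu(j)=\frac{M(m+j)}{M(m)}\prod_{i=1}^2\frac{\mu_i^{j_i}m_i!}{(m_i+j_i)!},
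\end{equation}
with $Q_\mu(j)=0$ if $m+j\notin\N_0^2$. Since $m_i$ is a mode of the Poisson distribution with mean $\mu_i$, \eqref{e:M} gives $Q_\mu(j)\leq r_0^{-|j_1|-|j_2|}$. It also gives $Q_\mu(j)\to1$ as $\min_i\mu_i\to\infty$.

Consider any sequence with $\min_i\mu_i\to\infty$. Along a subsequence $t$ converges, and by dominated convergence $N-m$ tends to a distribution as in Lemma~\ref{l:theta}. Let $y\in\Z^2$ be a coordinatewise median of $U$. Conditioning on $V$ shows that $U$ is at least as concentrated as $N$, up to translation. Hence $U-y$ is tight, and so is $V-m+y$. Along a further subsequence both converge, and by Lemma~\ref{l:theta} one limit is a point mass.

Consequently there are $\delta\in(0,1/2)$ and $\mu_0$ such that, for all $\mu\in[\mu_0,\infty)^2$, every atom of $N$ has mass at most $(1-\delta)^2$, while $U$ or $V$ has an atom of mass greater than $1-\delta$. The sets
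\[
\{\mu:\P_\mu(U=n)>1-\delta\},\qquad\{\mu:\P_\mu(V=n)>1-\delta\},\qquad n\in\N_0^2,
\]
thus form a disjoint, relatively open cover of this quadrant. By connectedness one of them is the whole quadrant. Exchanging $G$ and $H$ if necessary, we obtain an $n^*$ with
\begin{equation}\label{e:atom}
\P_\mu(V=n^*)>1/2\qquad\text{for all }\mu\in[\mu_0,\infty)^2.
\end{equation}
Letting $\mu_1=\mu_2\to\infty$, so that $s_1=s_2\to\infty$, shows that $H$ is a polynomial of degree $|n^*|$.

Now fix $\mu_2=\mu_0$ and let $\mu_1\to\infty$. By \eqref{e:local} with $j=(0,-m_2)$, the probability $\P_\mu(N_2=0)$ stays bounded away from zero. Since $V$ has finite support, there is an $n=(n_1,0)$ such that $\P_\mu(V=n)$ stays bounded away from zero along a subsequence. By \eqref{e:atom} and \eqref{e:tilt},
\[
(n-n^*)^\top\log s=\{(n_1-n_1^*)a-n_2^*c\}\mu_1+(n_1-n_1^*)\log\mu_1+\text{constant}
\]
is bounded along this subsequence. The coefficients of $\mu_1$ and $\log\mu_1$ must both vanish, so $n_2^*=0$. By symmetry $n_1^*=0$, and hence $H=1$.

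\subsubsection*{A criterion for cases (ii) and (iii)}

Let $N''=N_2$ and $N'=|N|-N_2$, and define $U',U'',V',V''$ in the same way. It suffices to find a sequence of tilts $s\in[1,\infty)^k$ along which
\begin{equation}\label{e:coex}
\P_s(N''>0)=\tfrac12,\qquad\P_s(N=0)\to0,\qquad\P_s(N'>0,N''>0)\to0.
\end{equation}
Indeed, $\P_s(N'>0)$ then tends to $1/2$. Passing to a subsequence and exchanging $G$ and $H$ if necessary, we may assume that $\P_s(U'>0)\geq1/5$. Independence and the last limit in \eqref{e:coex} give $\P_s(V''>0)\to0$. Hence $\P_s(U''>0)\to1/2$, and the same argument gives $\P_s(V'>0)\to0$. Therefore
\[
1/H(1,\ldots,1)\geq1/H(s)=\P_s(V=0)\to1,
\]
and $H=1$.

\subsubsection*{Case (ii)}

Take $s=T(1,\kappa)$ with $\kappa\in[1/2,2]$ and $T\to\infty$. Since $f(\nu,0)>0$ for all $\nu$, we have $|N|\to\infty$ in probability, uniformly in $\kappa$. If $n_1\geq n_2\geq1$ and $|n|=\nu$, then by \eqref{e:M},
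\[
\frac{f(n)s^n}{f(\nu,0)s_1^\nu}\leq\Big\{\frac{2\nu}{r_0}\Big(\frac{\varphi_{12}}{\alpha}\Big)^{\nu/2}\Big\}^{n_2}.
\]
The sum of the right-hand side over $n_2\geq1$ tends to $0$ as $\nu\to\infty$, and the same holds with the sites exchanged. Thus the two limits in \eqref{e:coex} hold uniformly in $\kappa$.

By \eqref{e:M}, the ratio of the weights of $(0,\nu)$ and $(\nu,0)$ is $\kappa^\nu e^{o(\nu)}$. So $\P_s(N_2>0)$ tends to $0$ for $\kappa=1/2$ and to $1$ for $\kappa=2$. For large $T$, continuity provides a $\kappa$ at which it equals $1/2$.

\subsubsection*{Case (iii)}

Take $\log s=aT(1,\kappa,1)$ with $\kappa\in[5/4,3/2]$ and $T\to\infty$. Then
\[
f(n)s^n=\frac{M(n)}{n!}e^{aT^2\Psi_\kappa(n/T)},\qquad
\Psi_\kappa(x)=x_1+\kappa x_2+x_3-\tfrac12\|x\|^2-x_2(x_1+x_3).
\]
Maximising over $x_1,x_3\geq0$ leaves $(1-x_2)_+^2+\kappa x_2-x_2^2/2$. This function is strictly convex on $[0,1]$, and on $[1,\infty)$ it has its unique maximum at $\kappa$. Hence the only possible maximisers of $\Psi_\kappa$ on $[0,\infty)^3$ are $x'=(1,0,1)$ and $x''=(0,\kappa,0)$, with values $1$ and $\kappa^2/2$.

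We have $\Psi_\kappa(x)\leq C-\|x\|^2/4$ and $M(n)/n!\leq1$, while $M(n)/n!\geq e^{-O(T\log T)}$ for $|n|=O(T)$. Therefore, with probability tending to one uniformly in $\kappa$, the vector $N/T$ lies within $1/20$ of $x'$ or $x''$ in the maximum norm. It concentrates at $x'$ for $\kappa=5/4$ and at $x''$ for $\kappa=3/2$.

If $n/T$ is within $1/20$ of $x'$ and $n_2\geq1$, then
\[
\frac{\P_s(N=n)}{\P_s(N=n-e_2)}\leq e^{a(\kappa T-n_1-n_3)}\leq e^{-aT/5}.
\]
If $n/T$ is within $1/20$ of $x''$ and $n_i\geq1$ for some $i\in\{1,3\}$, then
\[
\frac{\P_s(N=n)}{\P_s(N=n-e_i)}\leq e^{a(T-n_2)}\leq e^{-aT/5}.
\]
Summing over $n$ shows that the two limits in \eqref{e:coex} hold uniformly in $\kappa$. It also shows that $\P_s(N_2>0)$ tends to $0$ for $\kappa=5/4$ and to $1$ for $\kappa=3/2$. We conclude by continuity, as in case (ii). \qed

\subsection{Proof of Lemma~\ref{l:diag}}

An independent splitting satisfies $\rho_X=\rho_Y+\rho_Z$ and $\rho_X^{(2)}(v,v')\geq\rho_Y(v)\rho_Z(v')$ almost everywhere. Averaging over $b(u,\epsilon)^2$ shows that $\rho_Y\rho_Z=0$ at common Lebesgue points. So, up to a null set, $W$ is the disjoint union of $\{\rho_Y=\rho_X\}$ and $\{\rho_Z=\rho_X\}$.

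Every point of $W$ has a neighbourhood in which $\rho_X^{(2)}(v,v')<\rho_X(v)\rho_X(v')$ for $v\neq v'$. Such a neighbourhood cannot meet both sets in positive measure. By connectedness one of the sets is null, so $Y$ or $Z$ is almost surely empty. \qed

\subsection{Proof of Theorem~\ref{t:pair}}

Suppose that $\varphi$ is not almost everywhere a positive constant on $W-W$, and that $(Y,Z)$ is an independent splitting. By \eqref{e:void} we have $\rho_X\geq r_0\beta$, and $\rho_X^{(2)}(v,v')\leq\bar\beta^2\varphi(v-v')$. If $\alpha=0$, this contradicts Lemma~\ref{l:diag}. Assume therefore that $\alpha>0$.

\emph{There are sites with a prime series.} If $\varphi\notin\{\alpha,1\}$ on a subset of $W-W$ of positive measure, this subset contains a non-zero Lebesgue point of $\varphi$. We obtain two admissible sites as in case (i) or (ii) of Lemma~\ref{l:prime}.

Otherwise $\alpha<1$, $\varphi=\alpha$ almost everywhere near the origin, and there are admissible sites $u,u'\in W$ with $\varphi(u-u')=1$. Join them by a chain $u=u_0,u_1,\ldots,u_l=u'$ in $W$ with short steps. After perturbing the intermediate points, the chain is admissible, all values $\varphi(u_i-u_j)$, $i\neq j$, lie in $\{\alpha,1\}$, and consecutive points give the value $\alpha$. Let $j\geq2$ be the first index with $\varphi(u_j-u_0)=1$. Then the sites $u_0,u_{j-1},u_j$ are as in case (iii).

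By Lemmas~\ref{l:factor} and~\ref{l:prime}, after exchanging $Y$ and $Z$ if necessary, $F_Z=1$ at these sites along some sequence $\epsilon\to0$. Fix this sequence. Call $u\in W$ \emph{blank} if, along it, the one-site series of $Z$ at $u$ exists and equals $1$. We have shown that a blank point exists.

\emph{Blank points propagate.} Let $u$ be blank and let $u,u'$ be admissible, with $\gamma=\varphi(u-u')<1$. Take any subsequence along which the two-site series exist, with coefficients $f_Y$ and $f_Z$. Since $u$ is blank, $f_Y(n,0)=f(n,0)>0$ for all $n$. By \eqref{e:series} and \eqref{e:M}, for $j\geq1$,
\[
f(n,0)f_Z(0,j)\leq f(n,j)\leq\bar\beta^j\gamma^{nj}f(n,0).
\]
Letting $n\to\infty$ gives $f_Z(0,j)=0$. As the subsequence was arbitrary, $u'$ is blank.

Any two points of $W$ are joined by finitely many such steps. If $\alpha<1$, use a perturbed chain with short steps. If $W=\R^d$, the non-zero Lebesgue points at which $\varphi<1$ form a symmetric set of positive measure, which generates the group $\R^d$ by Steinhaus' theorem. Hence every point is blank. By Lemma~\ref{l:factor}, $\rho_Z=0$ almost everywhere, which is a contradiction.

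\emph{The converse.} Let $W=S$ and $\varphi=\alpha>0$ almost everywhere on $S-S$. If $\alpha=1$, then $X$ is Poisson and any $p$-thinning will do. If $\alpha<1$, integrability of $1-\varphi$ gives $|S|<\infty$. Then $X$ is finite, and by the GNZ formula its generating functional is
\[
\E\prod_{x\in X}\psi(x)=\frac{D(\int_S\beta\psi)}{D(\int_S\beta)},\qquad D(s)=\sum_{n\geq0}\alpha^{n(n-1)/2}\frac{s^n}{n!}.
\]
The entire function $D$ has order zero, and its zeros $-\zeta_1,-\zeta_2,\ldots$ are real and negative \citep{MFB}. So $D(s)=\prod_j(1+s/\zeta_j)$. Each ratio $(\zeta_j+\int\beta\psi)/(\zeta_j+\int\beta)$ is the generating functional of a process with at most one point. Thus $X$ is a superposition of infinitely many independent non-trivial processes. \qed

\subsection{Proof of Corollary~\ref{c:gap}}

Otherwise there are thinnings $(Y_j,Z_j)$ with both mean counts at least $\eta$ for which the distance tends to $0$. Their counts are bounded by $X(W)$, so they are tight as pairs of finite counting measures on the closure of $W$. A weak limit has independent components whose sum is distributed as $X\cap W$. By uniform integrability, both components have mean count at least $\eta$. This contradicts Theorem~\ref{t:pair}. \qed

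\subsection{Proof of Theorem~\ref{t:sat}}

We divide the generating functional of $X$ by that of a Poisson process and show that the quotient has non-negative densities. This amounts to deleting points with a negative probability.

\emph{Step 1: complex deletion probabilities.} Let $\x$ be finite and let $\omega_x\in\CC$, $|\omega_x|\leq1/2$, for $x\in\x$. Put
\[
\E_\omega g=\sum_{\y\subseteq\x}g(\y)\prod_{x\in\y}(1-\omega_x)\prod_{x\in\x\setminus\y}\omega_x.
\]
If $|g|\leq1$ and $g$ has cost at most $m$, then $|\E_\omega g|\leq3^m$. This is clear if $g$ is constant, in particular if $m=0$. Otherwise, split the sum according to the answer to the first question. Induction on $\#\x$ gives the bound $\frac123^m+\frac323^{m-1}=3^m$.

Costs add under multiplication. For finite $I\subseteq\Z^d$, the $j$th power of $\sum_{z\in I}\Phi_z$ is therefore a convex combination of functions with cost at most $jm$ and absolute value at most $(L\#I)^j$. Summing the exponential series gives
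\begin{equation}\label{e:complex}
\Big|\E_\omega\exp\Big\{-\sum_{z\in I}\Phi_z\Big\}\Big|\leq\exp\{3^mL\,\#I\}.
\end{equation}

\emph{Step 2: positivity.} Fix a bounded $\Delta\subseteq S$ and a locally finite configuration $\x_{\rm out}$ outside $\Delta$. For $\y\subseteq\Delta$, let $\Phi(\y)$ be the sum of $\Phi_z(\y\cup\x_{\rm out})$ over those $z$ for which $b(z,R)$ meets $\Delta$. We claim that, for some $\eta=\eta(d,R,L,m)>0$ and all finite $\x\subseteq\Delta$,
\begin{equation}\label{e:positive}
\sum_{\w\subseteq\x}(-\eta)^{\#\w}(1+\eta)^{\#(\x\setminus\w)}e^{-\Phi(\x\setminus\w)}>0.
\end{equation}

Let $\mathcal C$ be the finite set of unit cubes $C_z$ that meet $\Delta$. Call two cubes adjacent if some ball $b(z,R)$ meets both. Choose $\nu=\nu(d,R)\geq1$ such that each cube meets at most $\nu$ of these balls and is equal or adjacent to at most $\nu$ cubes. For $c\in\mathcal C$, let $\pi_c$ give the mass $\omega_c^{\#\w}(1-\omega_c)^{\#(\x\cap c)-\#\w}$ to each $\w\subseteq\x\cap c$, and let $\delta_\emptyset$ be the unit mass at $\emptyset$. For $A\subseteq\mathcal C$ define
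\[
K(A)=\int\exp\Big\{\Phi(\x)-\Phi\Big(\x\setminus\bigcup_{c\in A}\w_c\Big)\Big\}\prod_{c\in A}(\pi_c-\delta_\emptyset)(\de\w_c),\qquad K(\emptyset)=1.
\]
Only the terms $\Phi_z$ whose ball meets a cube of $A$ contribute to the exponent, and there are at most $\nu\#A$ of them. Different connected components of $A$ involve different terms, so $K(A)$ is the product of its values on the components.

Expand the product of measures and apply \eqref{e:complex}, giving deletion probability $0$ to the points held fixed. For $|\omega_c|\leq1/2$ we obtain
\[
|K(A)|\leq\big(2e^{(1+3^m)L\nu}\big)^{\#A}.
\]
Now $K(A)$ is a polynomial in $(\omega_c)_{c\in A}$ that vanishes whenever one $\omega_c$ is $0$. Apply the maximum principle to $K(A)/\prod_{c\in A}\omega_c$, and then set every $\omega_c$ equal to $-\eta$. This gives
\[
|K(A)|\leq(\eta C_*)^{\#A},\qquad\text{where }C_*=4e^{(1+3^m)L\nu}\text{ and we choose }\eta=(3C_*\nu^22^\nu)^{-1}.
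\]

Let $\Xi(B)=\sum_{A\subseteq B}K(A)$. The left-hand side of \eqref{e:positive} equals $e^{-\Phi(\x)}\Xi(\mathcal C)$. We show by induction on $\#B$ that $\Xi(B)\geq\Xi(B\setminus\{c\})/2>0$ for every $c\in B$. Writing $\bar A$ for $A$ together with its adjacent cubes, we have
\[
\Xi(B)-\Xi(B\setminus\{c\})=\sum_{\substack{c\in A\subseteq B\\A\text{ connected}}}K(A)\,\Xi(B\setminus\bar A).
\]
The induction hypothesis gives $0<\Xi(B\setminus\bar A)\leq2^{\nu\#A}\,\Xi(B\setminus\{c\})$. At most $\nu^{2j}$ connected sets of size $j$ contain $c$. The absolute value of the sum is therefore at most $\Xi(B\setminus\{c\})\sum_{j\geq1}3^{-j}=\Xi(B\setminus\{c\})/2$. This completes the induction and proves \eqref{e:positive}.

\emph{Step 3: the splitting.} Put $\varepsilon=\eta/(1+\eta)$. Given $X\setminus\Delta=\x_{\rm out}$, the process $X\cap\Delta$ has Janossy density $j(\x)\propto e^{-\Phi(\x)}\prod_{x\in\x}\beta(x)$. By \eqref{e:positive},
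\[
j_Y(\x)=e^{\varepsilon\int_\Delta\beta}\sum_{\w\subseteq\x}j(\x\setminus\w)\prod_{x\in\w}(-\varepsilon\beta(x))\geq0.
\]
For $0\leq\psi\leq1$, absolute convergence shows that the generating functional of $j_Y$ is that of $j$ multiplied by $\exp\{\varepsilon\int_\Delta\beta(1-\psi)\}$. In particular, $j_Y$ has total mass one. Averaging over $\x_{\rm out}$, we find that
\[
\psi\mapsto\exp\Big\{\varepsilon\int_\Delta\beta(1-\psi)\Big\}\;\E\prod_{x\in X\cap\Delta}\psi(x)
\]
is the generating functional of a point process on $\Delta$.

These distributions are consistent as $\Delta$ varies, so they define a point process $Y'$ on $S$. Its superposition with an independent Poisson process of intensity $\varepsilon\beta$ is distributed as $X$. Finally, replace $\varepsilon$ by $\varepsilon/2$ and move the other half of the Poisson process into $Y'$. Both parts are then non-trivial. \qed

\subsection{Proof of Theorem~\ref{t:area}}

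\emph{The site series.} For distinct sites $u_1,\ldots,u_k\in W$ and $I\subseteq\{1,\ldots,k\}$, let
\[
q_I=\E\exp\Big\{-\theta\,\Big|\bigcup_{i\in I}b(u_i,r)\setminus\bigcup_{x\in X}b(x,r)\Big|\Big\}>0.
\]
This is continuous in the sites. Balls with coinciding centres add no volume, so the iterated GNZ formula and bounded convergence give $f(n)=q_{\{i:n_i>0\}}\prod_i\beta(u_i)^{n_i}/n!$. Hence
\[
F(s)=P\big(e^{\beta(u_1)s_1},\ldots,e^{\beta(u_k)s_k}\big),\qquad P(w)=\sum_Iq_I\prod_{i\in I}(w_i-1).
\]
By \eqref{e:void}, $X$ avoids any given bounded set with positive probability. The volume in the definition of $q_I$ increases with $I$, so it follows that $q_i\neq1$ and $q_{ij}\neq q_j$ for $i\neq j$.

Call two sites \emph{linked} if $q_{ij}\neq q_iq_j$ and $1-q_i-q_j+q_{ij}\neq0$. When both sites tend to one point, $q_i$, $q_j$ and $q_{ij}$ have a common limit, different from $0$ and $1$. Thus every point of $W$ has a neighbourhood in which all distinct pairs are linked. Since $W$ is connected, any finite set of sites can be enlarged to one with $k\geq2$ whose graph of links is connected. Consider such a set.

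\emph{The polynomial $P$ is irreducible.} It has degree one in each variable, so a factorisation would divide the variables into two groups. Take a link $ij$ between the groups and set all other variables equal to $1$. The resulting polynomial factorises, which forces $q_{ij}=q_iq_j$, a contradiction. Consequently
\[
\Gamma=\{w\in(\CC\setminus\{0\})^k:P(w)=0,\ \nabla P(w)\neq0\}
\]
is connected, and the other zeros of $P$ in $(\CC\setminus\{0\})^k$ form a set of codimension at least two.

\emph{The preimage of $\Gamma$ is connected.} Fix $i$, choose a site $j$ linked to it and set all other variables equal to $1$. The equation $P=0$ becomes
\[
w_j=-\frac{(1-q_i-q_j+q_{ij})+(q_i-q_{ij})w_i}{(q_j-q_{ij})+q_{ij}w_i}.
\]
The numerator and the denominator are non-zero near $w_i=0$, and the denominator equals $\partial P/\partial w_j$. A small circle in $w_i$ therefore gives a loop in $\Gamma$ which winds once around $\{w_i=0\}$ and around no other coordinate hyperplane. These loops generate the fundamental group $\Z^k$ of $(\CC\setminus\{0\})^k$. So the preimage $\widetilde\Gamma$ of $\Gamma$ under the covering $s\mapsto(e^{\beta(u_i)s_i})_i$ is connected.

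\emph{One factor is exponential.} Let $F=F_YF_Z$ as in Lemma~\ref{l:factor}. Both factors are dominated coefficientwise by $F$, so they are entire and of exponential type. Since $\nabla F\neq0$ on $\widetilde\Gamma$, their zero sets partition $\widetilde\Gamma$ into two relatively closed sets. Hence one factor has no zero on $\widetilde\Gamma$. Its zero set then has codimension at least two, and so it is empty. By Hadamard's theorem, applied along complex lines, this factor is the exponential of a linear function.

\emph{Conclusion.} The one-site series at a point $u$ is $1-q+qe^{\beta(u)s}$ with $q\notin\{0,1\}$, and it has zeros. Fix $u_0\in W$ and a sequence $\epsilon\to0$ along which the one-site series of $Y$ and $Z$ at $u_0$ exist. One of them, say that of $Y$, has a zero. For every set of sites as above that contains $u_0$, and along any convergent subsequence, the exponential factor must then be $F_Z$. By Lemma~\ref{l:factor},
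\[
\rho_Z^{(k)}(u_1,\ldots,u_k)=\rho_Z(u_1)\cdots\rho_Z(u_k)
\]
almost everywhere, for every $k$. As $\rho_Z$ is bounded, $Z$ is a Poisson process. The process $Y$ is not, because every limiting site series of a Poisson process with bounded intensity is an exponential.

Finally, let $u$ be a Lebesgue point of $\rho_Z$ and put $c=\rho_Z(u)$. The one-site series of $Y$ at $u$ is $(1-q+qe^{\beta(u)s})e^{-cs}$. Its coefficients are non-negative, so
\[
(1-q)(-c)^n+q(\beta(u)-c)^n\geq0\qquad\text{for all }n\geq0.
\]
If $c>\beta(u)/2$, the first term dominates for large $n$ and alternates in sign. Hence $c\leq\beta(u)/2$. \qed

\end{document}
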